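# No Computable Last-Iterate Rate for the Multiple Oracle Algorithm in a Quartic Game with a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple oracle algorithm solves a continuous game through a growing sequence of finite subgames. By a theorem of Kroupa and Votroubek, its iterates at tolerance zero converge in the Wasserstein distance whenever the equilibrium is unique. We show that this theorem admits no computable rate. We construct one zero-sum separable network game with a large but fixed number of players, interval strategy sets, quartic utilities with rational coefficients, and a unique equilibrium. From an open set of initial profiles the algorithm meets no ties and converges. Yet the last iteration at distance more than $1/\nu$ from the equilibrium grows faster than every computable function of $\nu$. The best iterate behaves differently. In $n$-player quartic games on intervals with a unique equilibrium, its distance decays as a power of the iteration number, and the worst exponent over general-sum games is $2^{-\Theta(n)}$. When uniqueness is not assumed, convergence in quartic zero-sum network games is undecidable.

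## 1 Introduction

A polynomial game on intervals is a strategic game in which each player picks a number from a compact interval and all utilities are polynomials. Kroupa and Votroubek [14] introduced the multiple oracle algorithm for arbitrary continuous games and tested it on such games, including quartic games and zero-sum separable network games. They proved that every accumulation point of its iterates, in the Wasserstein distance, is an equilibrium. Their paper leaves three matters unresolved.

- The theorem gives no rate. Progress is monitored by the instability of the current iterate and by the distance between consecutive iterates.
- The iterates need not converge in principle, but they did in every experiment.
- The authors ask for harder multiplayer polynomial games, since their running times depended little on the number of players.

The method extends the double oracle algorithm [16]. Adam et al. [2] analyzed the latter in two-player zero-sum continuous games and gave a non-convergent run. Zhang and Sandholm [20] proved exponential lower bounds for families of succinctly described finite games, and Li and Huang [15] studied which of these survive a change of the subgame solver. On any single finite game, however, the algorithm terminates.

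Slow convergence is also known for learning dynamics. Fictitious play can have an arbitrarily small polynomial rate [1]. For optimistic multiplicative weights, the last iterate has no rate that is uniform over games [5], which separates it from the best iterate [6]. These bounds use a family of games. Replicator dynamics is Turing complete [3], and the probability that it reaches a unique equilibrium can be noncomputable [12]. Those results concern whether a trajectory reaches a target. They do not concern the speed of a method that is guaranteed to converge.

In this paper we exhibit a single quartic zero-sum network game on which the multiple oracle algorithm converges to the unique equilibrium with no computable rate (Theorem 1). The subgames are linear programs, the oracles maximize univariate polynomials, and no tie-breaking is involved. To our knowledge, no last-iterate lower bound of this kind was known for strategy generation in polynomial games. The construction uses the memory of the algorithm: a strategy is generated early, lies unused, and is played only when a simulated Turing machine halts.

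A variant makes convergence undecidable (Corollary 1). We then determine what can be guaranteed in quartic games on intervals with a unique equilibrium. The best iterate has a polynomial rate, with worst exponent $2^{-\Theta(n)}$ (Theorem 2). The last iterate has a polynomial rate if the game is pairwise zero-sum and the equilibrium is strict (Proposition 1).

## 2 Basic Notions

Player $i\in\{1,\dots,n\}$ has a compact interval $X_i$ of pure strategies and a polynomial utility $u_i$. The game is *quartic* if every $u_i$ has total degree at most four. Mixed strategies are Borel probability measures, and $U_i(\mathbf p)$ is the expected utility of a mixed profile $\mathbf p$. We identify a pure strategy with its Dirac measure. The *instability* of $\mathbf p$ is
$$\gamma(\mathbf p)=\max_i\Big(\max_{x\in X_i}U_i(x,\mathbf p_{-i})-U_i(\mathbf p)\Big).$$
The profile is an *equilibrium* if $\gamma(\mathbf p)=0$. A pure equilibrium is *strict* if every player has exactly one best response to it.

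The Wasserstein distance $d_W(p,q)$ is the least value of $\mathbb E|x-y|$ over couplings of $p$ and $q$. For profiles we put $d_W(\mathbf p,\mathbf q)=\max_i d_W(p_i,q_i)$.

In a *separable network game* [13], $u_i(\mathbf x)=\sum_{k\ne i}u_{ik}(x_i,x_k)$. We call it *pairwise zero-sum* if $u_{ik}(x_i,x_k)=-u_{ki}(x_k,x_i)$ for all $i\neq k$. We describe such a game by payments: "$k$ pays $\varphi$ to $i$" adds $\varphi$ to $u_i$ and subtracts it from $u_k$. In a pairwise zero-sum game,
$$\Gamma(\mathbf p,\mathbf q):=\sum_iU_i(p_i,\mathbf q_{-i})\qquad\text{satisfies}\qquad \Gamma(\mathbf p,\mathbf q)=-\Gamma(\mathbf q,\mathbf p).\tag{1}$$
The following consequence is standard; compare [7].

**Lemma 1.** *Let $\mathbf p,\mathbf q$ be equilibria of a pairwise zero-sum game, or of one of its finite subgames. Then each $p_i$ is concentrated on best responses to $\mathbf q_{-i}$ in that game. In particular, a strict equilibrium is the only equilibrium.*

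*Proof.* Summing the inequalities $U_i(p_i,\mathbf q_{-i})\le U_i(\mathbf q)$ gives $\Gamma(\mathbf p,\mathbf q)\le\Gamma(\mathbf q,\mathbf q)=0$. Likewise $\Gamma(\mathbf q,\mathbf p)\le0$. By (1), all the summed inequalities are equalities. ∎

## 3 Computation by Quadratic Maps

In a zero-sum network, a payment that influences one player also disturbs the payer. We therefore need a model of computation that tolerates small errors. Robust simulation of machines by real maps is an established idea [11], and a recent preprint [18] uses counter machines in max-plus arithmetic to prove undecidability for polynomial maps. This section follows that tradition and proves the version we need.

A *counter machine* has a finite state set $\Sigma$ and nonnegative integer counters $c_1,\dots,c_m$, initially zero. It reads its state $q$ and the pattern $\sigma\in\{0,1\}^m$, where $\sigma_l=1$ means $c_l>0$. It then moves to the state $\mathrm{next}(q,\sigma)$ and adds $\Delta(q,\sigma)\in\{-1,0,1\}^m$ to the counters, never decreasing a zero counter. In a *printing* state it prints $c_1$.

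Any Turing machine that prints a sequence of positive integers can be effectively converted to a counter machine that prints the same sequence [17]. All our machines print only positive integers, so the initial state is non-printing. We also add a non-printing *idle* state, which is never left and changes no counter. Put
$$I_k=[\,0.9\cdot16^{-k},\ 1.1\cdot16^{-k}\,].$$

A map $R$ of $(0,\infty)^d$ to itself is *positive rational* if each coordinate is a ratio of nonzero polynomials with nonnegative integer coefficients. For positive vectors let $\rho(w,w')=\max_\alpha|\log(w_\alpha/w'_\alpha)|$. A finite or infinite sequence $w(0),w(1),\dots$ is a *pseudo-orbit* of $R$ if
$$\sum_t\rho\big(w(t+1),R(w(t))\big)\le 0.01.$$

**Lemma 2.** *For every counter machine there are a positive rational map $R$ with two distinguished coordinates $a,b$, and a rational point $w_q$ for each non-printing state $q$, such that every pseudo-orbit starting at $w_q$ has the following properties.*

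1. *If the machine started in $q$ prints $k$ at time $t$, then $a(t)^2-b(t)^2\in I_k$.*
2. *If it does not print at time $t$, then $b(t)>a(t)$.*

*Proof.* The coordinates are $K$, $Y_1,\dots,Y_m$, $(s_q)_{q\in\Sigma}$, $a$ and $b$. Counter $l$ is encoded by $Y_l\approx K^{c_l}$. For each of the $J=|\Sigma|2^m$ pairs $(q,\sigma)$ define
$$W_{q\sigma}=s_q\prod_{l:\sigma_l=1}Y_l^2\prod_{l:\sigma_l=0}K,\qquad \pi_{q\sigma}=\frac{W_{q\sigma}^{12}}{\sum_{q',\sigma'}W_{q'\sigma'}^{12}}.$$
The map $R$ is given by
$$K'=K^2,\qquad Y_l'=Y_l^2\sum_{q,\sigma}\pi_{q\sigma}K^{2\Delta_l(q,\sigma)},\qquad s'_{q'}=K^{-6}+\sum_{\mathrm{next}(q,\sigma)=q'}\pi_{q\sigma},$$
$$a'=a\sum_{q,\sigma}\pi_{q\sigma}4^{-\Delta_1(q,\sigma)},\qquad b'=2a'\sum_{q'\text{ non-printing}}s'_{q'}.$$
It is positive rational, since no subtraction occurs. The point $w_q$ has $K=10^6J$, all $Y_l=1$, $s_q=1$, $s_{q'}=1/K$ for $q'\ne q$, $a=1$ and $b=2$.

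Fix a pseudo-orbit and let $\lambda_t=\log K(t)$. Since $|\lambda_{t+1}-2\lambda_t|\le0.01$, we have $\lambda_t\ge12\cdot2^t$ and $K(t)\ge2^t\,10^6J$. Let $q(t)$ and $c(t)$ be the state and counters at time $t$. We prove by induction that
$$|\log Y_l(t)-c_l(t)\lambda_t|\le e_t:=3\cdot2^t-t-3,\qquad s_q(t)\le K(t)^{-1/2}s_{q(t)}(t)\quad\text{for }q\ne q(t).\tag{2}$$
This holds for $t=0$.

Assume (2) at time $t$ and write $K=K(t)$. As $e_t\le\lambda_t/4$, we have $Y_l^2\le K^{1/2}$ if $c_l=0$, and $Y_l^2\ge K^{3/2}$ otherwise. Hence the true pair $(q,\sigma)$ has weight $W$ at least $K^{1/2}$ times that of any other pair. The other pairs together have $\pi$-mass
$$\omega_t\le JK^{-6}\le10^{-6}K^{-5}.$$

Let $\Delta$ be the true increment. The sum defining $Y'_l$ equals $K^{2\Delta_l}$ times a factor in $[1-\omega_t,1+\omega_tK^4]$. Therefore $\log Y_l(t+1)$ is within $1$ of $2\log Y_l(t)+2\Delta_l\lambda_t$. Since $c_l(t+1)\le t+1$,
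$$|\log Y_l(t+1)-c_l(t+1)\lambda_{t+1}|\le2e_t+1+(t+1)=e_{t+1}.$$
Moreover $s'_{q(t+1)}\ge1-\omega_t$, while every other $s'_q$ is at most $\omega_t+K^{-6}\le K^{-5}$. After the perturbation their ratio is at most $2K^{-5}\le K(t+1)^{-1/2}$. This proves (2).

The sum defining $a'$ equals $4^{-\Delta_1}$ times a factor in $[1-\omega_t,1+16\omega_t]$, and $\sum_t16\omega_t<0.01$. Including the perturbations, we obtain
$$\big|\log\big(4^{c_1(t)}a(t)\big)\big|\le0.02\qquad\text{for all }t.$$
If $q(t+1)$ is non-printing, then $b(t+1)/a(t+1)\ge2(1-\omega_t)e^{-0.02}>1$. Otherwise this ratio is at most $2JK^{-5}e^{0.02}<0.1$. Both assertions follow, because $[0.99e^{-0.04},e^{0.04}]\subset[0.9,1.1]$. ∎

Next we split one step of $R$ into $r$ quadratic steps. We say that *iteration $j$ prints $k$* if $j=rt+1$ and the machine, started in its initial state, prints $k$ at time $t$.

**Lemma 3.** *For every counter machine there are $r\ge2$, a finite index set $V$ partitioned into blocks $V_0,\dots,V_{r-1}$, indices $0,a,b\in V_0$, a positive rational vector $\bar v\in\mathbb R^V$, and a map $Q\colon\mathbb R^V\to\mathbb R^V$ with the following properties.*

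1. *For $\alpha\in V_{s+1}$, with blocks numbered modulo $r$, the coordinate $Q_\alpha$ is a nonzero quadratic form in the variables of $V_s$ with nonnegative integer coefficients.*
2. *Let $v^1,v^2,\dots$ be a finite or infinite sequence of positive vectors, where $v^1$ is a multiple of $\bar v$ and*
$$\sum_j\rho\big(v^{j+1},Q(v^j)\big)\le0.01\cdot2^{-r}.\tag{3}$$
*If iteration $j$ prints $k$, then $\big((v_a^j)^2-(v_b^j)^2\big)/(v_0^j)^2\in I_k$. If it does not print, then $v^j_b>v^j_a$.*

*Proof.* *Item 1.* Write the map of Lemma 2 as $R=(P_1/P_0,\dots,P_d/P_0)$, where the $P_\alpha$ have nonnegative integer coefficients and degree at most $2^r$, with $r\ge2$. Homogenize them to forms $H_0,\dots,H_d$ of degree $2^r$ in $v_0,\dots,v_d$.

Let $V_s$ index the monomials of degree $2^s$ in these variables. For $s\le r-2$, define $Q$ on $V_{s+1}$ by writing each monomial as a product of two monomials from $V_s$. Define $Q$ on $V_0$ by writing each monomial of $H_\alpha$ as a product of two monomials from $V_{r-1}$. With $[v]=(v_1/v_0,\dots,v_d/v_0)$, we have $[Q^r(v)]=R([v])$.

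*Item 2.* Let block $V_0$ of $\bar v$ be $(1,w_{\rm initial})$. Fill the other blocks with the values of their monomials at $(1,w_{\rm idle})$. Then $[Q^s(v^1)]=R(w_{\rm idle})$ for $1\le s<r$.

Both $Q$ and $v\mapsto[v]$ are $2$-Lipschitz for $\rho$. Denoting the summands of (3) by $\eta_j$, we get
$$\rho\big([v^{j+s}],[Q^s(v^j)]\big)\le2^r(\eta_j+\dots+\eta_{j+s-1})\qquad\text{for }1\le s\le r.$$
Thus $[v^1],[v^{1+r}],\dots$ is a pseudo-orbit starting at $w_{\rm initial}$. For $1\le s<r$, the sequence $w_{\rm idle},[v^{1+s}],[v^{1+s+r}],\dots$ is also a pseudo-orbit. Now apply Lemma 2. ∎

## 4 Main Results

We study the following method from [14].

> **Algorithm 1.** The input is a game, nonempty finite sets $X_i^1\subseteq X_i$, and $\epsilon\ge0$. For $j=1,2,\dots$:
>
> 1. Compute an equilibrium $\mathbf p^j$ of the subgame with strategy sets $X_i^j$.
> 2. For each $i$, form $X_i^{j+1}$ by adding to $X_i^j$ a best response to $\mathbf p^j_{-i}$ in $X_i$.
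> 3. Stop if $\gamma(\mathbf p^j)\le\epsilon$.

A *run* is a sequence $(\mathbf p^j)$ produced with $\epsilon=0$. It *starts from* a pure profile if the initial sets are the corresponding singletons. The elements of $X_i^j$ are *available* at iteration $j$. For a run converging to $\mathbf p^*$, let $T(\delta)$ be the last $j$ with $d_W(\mathbf p^j,\mathbf p^*)>\delta$, or $0$ if there is none.

### 4.1 The game of a counter machine

Fix a counter machine and the data of Lemma 3. For each unordered pair $\{\alpha,\beta\}$ of indices in one block, including $\alpha=\beta$, we introduce a *core player*. Define a linear map by $(Lv)_{\alpha\beta}=v_\alpha+v_\beta$. Then
$$v_\alpha v_\beta=\tfrac12(Lv)_{\alpha\beta}^2-\tfrac18(Lv)^2_{\alpha\alpha}-\tfrac18(Lv)^2_{\beta\beta}.$$
Substituting this into $Q$ gives a rational matrix $B$ with $Q(v)=B(Lv)^2$, where vectors are squared coordinatewise. The matrix $A=LB$ has zero diagonal, since each block depends only on the preceding one.

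Core player $i$ chooses $x_i\in[0,1]$. There are five further players:

- three *probes*, indexed by $\alpha\in\{0,a,b\}$, who choose $\xi_\alpha\in[0,1]$;
- the *follower*, who chooses $z\in[0,1]$;
- the *guard*, who chooses $y\in[-1,1]$.

The payments are as follows.

- Core player $k$ pays $A_{ik}x_ix_k^2$ to core player $i$, and $B_{\alpha k}\xi_\alpha x_k^2$ to probe $\alpha$.
- Each core player and each probe pays half the square of its own strategy to the follower.
- In addition, probes $a$, $b$ and $0$ pay the follower $z\xi_a^2$, $-z\xi_b^2$ and $-\frac12z^2\xi_0^2$, respectively.
- The follower pays the guard $h(z,y)=-y^4+4y^3z-yz^3$.

This game is pairwise zero-sum and quartic, with rational coefficients. Up to terms that do not involve the player's own strategy, the utilities are
$$\begin{aligned}
\text{core player }i:&\quad x_i(Ax^2)_i-\tfrac12x_i^2\big(1+\ell_i(x,\xi)\big),\\
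\text{probe }\alpha:&\quad \xi_\alpha(Bx^2)_\alpha-\tfrac12\xi_\alpha^2D_\alpha(z),\\
\text{follower}:&\quad z(\xi_a^2-\xi_b^2)-\tfrac12z^2\xi_0^2-h(z,y),\\
\text{guard}:&\quad h(z,y).
\end{aligned}\tag{4}$$
Here $\ell_i=2\sum_kA_{ki}x_k+2\sum_{\alpha\in\{0,a,b\}}B_{\alpha i}\xi_\alpha$ does not involve $x_i$, and
$$D_a=1+2z,\qquad D_b=1-2z,\qquad D_0=1-z^2.$$
For $z\le1/4$, all three lie in $[\frac12,\frac32]$. The core players will follow the recursion
$$v^{j+1}=B(x^j)^2,\qquad x_i^{j+1}=\frac{(Lv^{j+1})_i}{1+\ell_i(x^j,\xi^j)}.\tag{5}$$

For a small rational $\theta>0$ put
$$\theta_j=\theta^{2^{j-1}},\qquad E_j=[\theta_j^{1.05},\,2\theta_j^{0.95}].$$
If $\theta$ is small enough, then $E_j\subset(0,1)$, the interval $E_{j+1}$ lies strictly to the left of $E_j$, and $|\ell_i|\le\frac12$ whenever all arguments lie in $E_j$.

**Lemma 4.** *Let $\theta$ be small enough, let $v^1=\theta\bar v$, and let $|x_i^1/(Lv^1)_i-1|<\theta^{0.4}$ for all $i$. Suppose that, at every step $s<j$, recursion (5) holds and $\xi^s_\alpha\in[v^s_\alpha/2,2v^s_\alpha]$ for each probe. Then all $x^j_i$ and all intervals $[v_\alpha^j/2,2v_\alpha^j]$ lie in $E_j$, and $v^1,\dots,v^j$ satisfies (3).*

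*Proof.* Let $S=2\max_\alpha Q_\alpha(1,\dots,1)\ge2$. We prove by induction on $s\le j$ that
$$S\theta_s^{1.05}\le v^s_\alpha\le\theta_s^{0.95}/S,\qquad|x_i^s/(Lv^s)_i-1|<\theta_s^{0.4}.\tag{6}$$
For small $\theta$, these bounds hold at $s=1$, and they imply the stated inclusions in $E_s$. The constants in $O(\cdot)$ below depend only on $A$ and $B$.

Assume (6) for some $s<j$. Then
$$v^{s+1}-Q(v^s)=B\big((x^s)^2-(Lv^s)^2\big)=O(\theta_s^{2.3}),\qquad Q_\alpha(v^s)\ge S^2\theta_s^{2.1}.$$
Hence $v^{s+1}$ is positive and $\rho(v^{s+1},Q(v^s))=O(\theta_s^{0.2})$. In particular $v^{s+1}$ is within a factor $2$ of $Q(v^s)$, so
$$\tfrac12S^2\theta_s^{2.1}\le v_\alpha^{s+1}\le S\,(\theta_s^{0.95}/S)^2.$$
This gives the first part of (6) at $s+1$. The second part follows from (5), because $\ell_i(x^s,\xi^s)=O(\theta_s^{0.95})$ and $\theta_{s+1}^{0.4}=\theta_s^{0.8}$.

Finally, $\sum_s\theta_s^{0.2}\to0$ as $\theta\to0$, which gives (3). ∎

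The guard's best response to one value of $z$ is useless against values of a very different size.

**Lemma 5.** *There is $t_*\in(\frac52,3)$ such that $t_*z$ is the guard's unique best response to each $z\in[0,\frac14]$. If $y,z>0$, and $y/z\le\frac12$ or $y/z\ge4$, then $h(z,y)<0=h(z,0)$.*

*Proof.* For $z=0$ the guard maximizes $-y^4$. For $z>0$ we have $h(z,y)=z^4\psi(y/z)$, where $\psi(t)=-t^4+4t^3-t$. The cubic $\psi'$ changes sign in each of $(-1,0)$, $(0,1)$ and $(\frac52,3)$. Since $\psi<1$ on $(-1,0)$ and $\psi(3)=24$, the largest root $t_*$ of $\psi'$ is the unique global maximizer of $\psi$. Finally, $\psi(t)=t(4t^2-t^3-1)$ is negative for $0<t\le\frac12$ and for $t\ge4$. ∎

### 4.2 The last iterate

**Theorem 1.** *There is a pairwise zero-sum quartic network game on intervals, with rational coefficients, that has the following properties.*

1. *It has exactly one equilibrium $\mathbf p^*$, in which all players choose $0$.*
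2. *There is a nonempty open set of initial pure profiles from each of which Algorithm 1 with $\epsilon=0$ has exactly one run. Every subgame equilibrium in this run is unique and pure, and every best response is unique. The run is infinite and $d_W(\mathbf p^j,\mathbf p^*)\to0$.*
3. *For each of these runs and every computable $F\colon\mathbb N\to\mathbb N$, we have $T(1/\nu)>F(\nu)$ for all sufficiently large $\nu$.*

*Proof.* List the two-symbol Turing machines $M_1,M_2,\dots$ in order of their number of states, each started on a blank tape. Consider the following program. In stage $t=1,2,\dots$ it first prints $t$. It then prints every $k\le t$ that has so far been printed only once and for which $M_k$ halts within $t$ steps.

Each number is printed at most twice, and a number printed for the first time exceeds all earlier ones. We use the game of a counter machine that prints this sequence.

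*Item 1.* By (4), the zero profile is an equilibrium, and $0$ is the unique best response to it for everybody except the follower. By Lemma 1, these players choose $0$ in every equilibrium. If the follower uses a mixed strategy $\mu$, the derivative of the guard's expected utility at $y=0$ is $-\int z^3\,d\mu$. It must vanish, since $0$ is interior to $[-1,1]$. As $z\ge0$, the follower also chooses $0$.

*Item 2.* Fix $\theta$ as in Lemma 4 and put $v^1=\theta\bar v$. The open set consists of the profiles $(x^1,\xi^1,z_1,y_1)$ with $x^1$ as in that lemma and
$$v^1_\alpha/2<\xi^1_\alpha<2v^1_\alpha,\qquad\xi^1_a<\xi^1_b,\qquad\tfrac15<z_1<\tfrac14,\qquad\tfrac34<y_1<1.$$
It is nonempty because $v_b^1=2v_a^1$.

We show by induction that subgame $j$ has a strict equilibrium $(x^j,\xi^j,z_j,y_j)$ with $z_j\le\frac14$. Here $x^j$ follows (5), the probes follow
$$\xi_\alpha^{j+1}=v_\alpha^{j+1}/D_\alpha(z_j),\tag{7}$$
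and $z_j,y_j$ are specified below. By Lemma 1, this profile is then the only possible $\mathbf p^j$.

*Core players and probes.* By the induction hypothesis and Lemma 4, each of these players has exactly one available strategy in each of $E_1,\dots,E_j$. The smallest is $x_i^j$ or $\xi^j_\alpha$. Consider any profile $(x^j,\xi^j,z,y)$ with $z\le\frac14$. The player's utility is a strictly concave quadratic function of its own strategy. Its vertex is given by (5) or (7), and lies in $E_{j+1}$ by Lemma 4. So the smallest available strategy is strictly the best available one, and the vertex is the unique best response in the full game.

*The follower's target.* Put $\tau_j=\big((\xi_a^j)^2-(\xi_b^j)^2\big)/(\xi_0^j)^2$. The follower maximizes
$$(\xi_0^j)^2\big(\tau_jz-\tfrac12z^2\big)-h(z,y).\tag{8}$$
When $y=0$, it therefore prefers the strategy nearest to $\tau_j$.

If iteration $j$ does not print, then $\tau_j<0$. For $j=1$ this was assumed. For $j\ge2$ it follows from Lemma 3, (7) and $D_b\le1\le D_a$.

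If iteration $j$ prints $k$, then $j\ge3$ and iteration $j-1$ does not print. The cases below give $z_{j-1}=0$. Hence $\xi_\alpha^j=v_\alpha^j$, and $\tau_j\in I_k$ by Lemma 3.

*Iterations 1 and 2.* Neither prints. For $y>\frac12$ and $0<z\le1$,
$$h(z,y)-h(0,y)=yz(4y^2-z^2)>0,$$
so the follower's unique best response to such a $y$ is $0$. In iteration 1 the follower adds $0$ and the guard adds $t_*z_1\in(\frac12,\frac34)$. In iteration 2 the choices $z_2=0$ and $y_2=t_*z_1$ are strictly best among the available ones, because $0<y_2<y_1$. Both best responses are then $0$.

*Iterations $j\ge3$.* Both players now have $0$ available. We take $y_j=0$ and distinguish three cases.

(a) *Nothing is printed.* Take $z_j=0$. Both players have the unique best response $0$.

(b) *The number $k$ is printed for the first time.* Every positive strategy available to the follower is $z_1$ or lies in some $I_l$ with $l<k$. It therefore exceeds $2\tau_j$, so $z_j=0$ is strictly best. The guard's unique best response is $0$. The follower's unique best response is $\zeta_k:=\tau_j\in I_k$, which becomes available.

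(c) *The number $k$ is printed for the second time.* The only strategy in $I_k$ available to the follower is $\zeta_k$. It is within $0.2\cdot16^{-k}$ of $\tau_j$. The others are $0$, $z_1$ and points of intervals $I_l$ with $l\neq k$, all at distance at least $0.8\cdot16^{-k}$. So $z_j=\zeta_k$ is strictly best.

Every nonzero strategy $y$ available to the guard either exceeds $\frac12$ or equals $t_*\zeta_l$ for some $l\ne k$. We have $\zeta_k<\frac18$, and $\zeta_k,\zeta_l$ differ by a factor greater than $13$. Hence $y/\zeta_k>4$ or $0<y/\zeta_k<\frac12$. By Lemma 5, $y_j=0$ is strictly best. The unique best responses are $\tau_j\in I_k$ and $t_*\zeta_k$.

This completes the induction. The run never stops, because the core players can always improve. Case (c) occurs at most once for each $k$, so $z_j\to0$. All other coordinates tend to $0$ as well.

*Item 3.* Suppose that $M_k$ halts after exactly $t$ steps. Then $k$ is printed for the second time in stage $\max(k,t)$, hence at an iteration $j\ge t$. At that iteration,
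$$d_W(\mathbf p^j,\mathbf p^*)\ge\zeta_k\ge0.9\cdot16^{-k}.\tag{9}$$

Let $e(m)$ be the number of machines with at most $m$ states, and let $\mathrm{BB}(m)$ be the longest running time of those that halt. The function $e$ is computable, while $\mathrm{BB}$ eventually exceeds every computable function [19]. We may assume that $F$ is nondecreasing. Given a large $\nu$, choose $m$ with $2\cdot16^{e(m)}\le\nu<2\cdot16^{e(m+1)}$. By (9),
$$T(1/\nu)\ge\mathrm{BB}(m)>F\big(2\cdot16^{e(m+1)}\big)\ge F(\nu).\qquad∎$$

The theorem applies with positive probability to a uniformly random initial profile. It also affects both quantities monitored in [14]. In case (c) we have $\gamma(\mathbf p^j)\ge24\zeta_k^4$ and $d_W(\mathbf p^j,\mathbf p^{j+1})\ge\zeta_k$, so these too tend to zero without a computable rate.

Without the guard, the follower can return to the same place indefinitely.

**Corollary 1.** *From a Turing machine $M$ one can compute a pairwise zero-sum quartic network game with rational coefficients and strategy sets $[0,1]$, together with a rational initial profile, such that:*

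- *if $M$ halts, every run converges in $d_W$;*
- *otherwise every run has $d_W(\mathbf p^j,\mathbf p^{j+1})>1/20$ for infinitely many $j$.*

*In particular, convergence of Algorithm 1 is undecidable for such games.*

*Proof.* Take a counter machine that prints $1$ after each step of $M$ and becomes idle if $M$ halts. Delete the guard and the payment $h$ from its game. Start from $x^1=Lv^1$, $\xi_\alpha^1=v_\alpha^1$ and $z_1=0$. The conditions on $\theta$ are explicit in $r$, $A$, $B$ and $\bar v$, so the construction is effective.

We repeat the induction above. The follower's available strategies lie in $\{0\}\cup I_1$. If $z$ is one nearest to $\tau_j$, then $(x^j,\xi^j,z)$ is a subgame equilibrium in which all other players choose strictly. By Lemma 1, every subgame equilibrium consists of $x^j$, $\xi^j$ and a mixture of nearest points. In (7) we replace $D_\alpha$ by its expectation, which satisfies the same bounds.

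Thus the follower plays $0$ at each non-printing iteration. At each printing iteration after the first, its strategy is supported in $I_1\subset(\frac1{20},1)$. Both alternatives follow. ∎

## 5 Convergence of the Best Iterate

The distant iterates in Theorem 1 come late, but they are few. We now bound their number, using two lemmas. The first is a standard packing argument.

**Lemma 6.** *Let $X_i=[0,1]$, and let each $u_i$ be $\Lambda$-Lipschitz in $x_i$. For $\epsilon>0$, every run has at most $n(1+\Lambda/\epsilon)$ iterations with $\gamma(\mathbf p^j)>\epsilon$.*

*Proof.* No available strategy gives player $i$ more than $U_i(\mathbf p^j)$. A best response that gains more than $\epsilon$ is therefore at distance more than $\epsilon/\Lambda$ from $X_i^j$. This happens at most $1+\Lambda/\epsilon$ times for each player. ∎

We use the effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [4, Theorem 1]. Let $Z\subset\mathbb R^k$ be compact, and let $f,g\colon Z\to\mathbb R$ be continuous with $f^{-1}(0)\subseteq g^{-1}(0)$. Suppose that $Z$ and the graphs of $f$ and $g$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|g|^e\le C|f|$ on $Z$ for some constant $C$ and some $e\le(8d)^{2(k+7)}$.

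Below, $C$ denotes constants that depend only on the game.

**Lemma 7.** *There is an absolute constant $c$ with the following property. In every $n$-player quartic game on intervals with a unique equilibrium $\mathbf p^*$,*
$$d_W(\mathbf p,\mathbf p^*)^{2^{cn}}\le C\gamma(\mathbf p)\qquad\text{for all }\mathbf p.$$

*Proof.* Rescale the intervals to $[0,1]$. Let $m(p)\in\mathbb R^4$ be the vector of the first four moments of $p$, and let $\mathcal M$ be the compact convex set of all such vectors. The set $\mathcal M$ is semialgebraic. So is the continuous function that maps the coefficients of a univariate quartic to its maximum on $[0,1]$. Neither depends on the game.

The value $U_i(\mathbf p)$ and the coefficients of $x\mapsto U_i(x,\mathbf p_{-i})$ are polynomials of degree at most four in the moments. Hence $\gamma$ is a continuous function on $\mathcal M^n$, and its graph has a quantifier-free description whose degree is bounded by an absolute constant. Its only zero is $m(\mathbf p^*)$. The inequality above gives
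$$\|m(\mathbf p)-m(\mathbf p^*)\|^{2e}\le C\gamma(\mathbf p),\qquad e=2^{O(n)}.$$
It remains to show that $d_W(p_i,p_i^*)\le C\eta^{1/4}$, where $\eta=\|m(p_i)-m(p_i^*)\|$.

An interior point of $\mathcal M$ is represented by a measure with an atom at any prescribed location, and hence by more than one measure. Since the equilibrium is unique, $m(p_i^*)$ lies on the boundary of $\mathcal M$. A supporting hyperplane gives a nonzero polynomial $P$ of degree at most four with $P\ge0$ on $[0,1]$ and $\int P\,dp_i^*=0$. Its zero set $Z_P$ in $[0,1]$ has at most four points and supports $p_i^*$. All zeros have multiplicity at most four, so $\operatorname{dist}(x,Z_P)^4\le CP(x)$ on $[0,1]$.

Move the mass of $p_i$ to the nearest points of $Z_P$, and call the result $p'$. By Jensen's inequality,
$$d_W(p_i,p')\le\Big(C\int P\,dp_i\Big)^{1/4}\le C\eta^{1/4}.$$
Moments are Lipschitz in $d_W$ and $\eta$ is bounded, so $\|m(p')-m(p_i^*)\|\le C\eta^{1/4}$. By Lagrange interpolation, the masses of a probability measure on $Z_P$ are affine functions of its moments. Thus $d_W(p',p_i^*)\le C\eta^{1/4}$ as well. ∎

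The matching lower bound uses a chain of powers, a familiar way to produce very small numbers [4, 10]. Here the chain limits the length of each step of the algorithm.

**Example 1 (General-sum network game).** Let $n\ge4$, $X_i=[0,1]$ and $u_i=x_iG_i-\frac12x_i^2$, where
$$G_1=x_2-x_n,\qquad G_2=x_1,\qquad G_3=\tfrac12x_2,\qquad G_i=\tfrac12x_{i-1}^3\quad(4\le i\le n).$$

**Theorem 2.**

1. *Consider an $n$-player quartic game on intervals with a unique equilibrium $\mathbf p^*$. For $0<\delta\le1$, every run has at most $C\delta^{-2^{cn}}$ iterations with $d_W(\mathbf p^j,\mathbf p^*)>\delta$. Consequently,*
$$\min_{s\le j}d_W(\mathbf p^s,\mathbf p^*)\le Cj^{-2^{-cn}}.$$
2. *The game of Example 1 has a unique equilibrium $\mathbf p^*$. Every run starting from $(\frac12,\frac12,0,\dots,0)$ is infinite and satisfies, for all $j$,*
$$d_W(\mathbf p^j,\mathbf p^*)\ge\tfrac12\,j^{-1/\kappa},\qquad\kappa=3^{n-3}-1.$$

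*Proof.* *Item 1.* By Lemma 7, an iterate at distance more than $\delta$ has instability more than $\delta^{2^{cn}}/C$. Apply Lemma 6 after rescaling the intervals.

*Item 2.* The unique best response of player $i$ is the point of $[0,1]$ nearest to $\mathbb EG_i$, so all equilibria are pure. In an equilibrium $x_2=x_1$. If $x_1>0$, then $x_n>0$, and player 1 prefers a smaller strategy. Hence the zero profile is the only equilibrium.

Put $b_1=\frac12$ and $b_{j+1}=b_j-b_j^{\kappa+1}$. We claim that $X_1^j\cup X_2^j\subseteq[b_j,\frac12]$. Assume this for $j$, and let $v\in[b_j,\frac12]$ be the mean of $p_2^j$.

Each player $i\ge3$ has $0$ available, so every point in the support of $p_i^j$ is at most $2\mathbb EG_i$. By induction on $i$, it is at most $v^{3^{i-3}}$. The best response of player 1 thus lies in $[v-v^{\kappa+1},v]$. This interval is contained in $[b_{j+1},\frac12]$, since $v-v^{\kappa+1}$ increases on $[0,\frac12]$. The best response of player 2 is the mean of $p_1^j$. The claim follows.

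Since $\kappa b_j^\kappa\le\frac12$, Bernoulli's inequality gives
$$b_{j+1}^{-\kappa}\le\frac{b_j^{-\kappa}}{1-\kappa b_j^\kappa}\le b_j^{-\kappa}+2\kappa.$$
Therefore $b_j^{-\kappa}\le2^\kappa+2\kappa(j-1)\le2^\kappa j$, and $d_W(\mathbf p^j,\mathbf p^*)\ge b_j\ge\frac12j^{-1/\kappa}$. In particular no iterate is an equilibrium, so the run is infinite. ∎

With eight players, every such run needs at least $2^{242}$ iterations to reduce its distance from $1/2$ to $1/4$.

In the game of Theorem 1, only the follower has more than one best response at the equilibrium. One such player is necessary.

**Proposition 1.** *If a pairwise zero-sum quartic network game on intervals has a strict equilibrium $\mathbf x^*$, then every run satisfies $d_W(\mathbf p^j,\mathbf x^*)\le Cj^{-2^{-cn}/4}$.*

*Proof.* The equilibrium is unique by Lemma 1. Let $x_i'$ be an available strategy nearest to $x_i^*$. The supports of all earlier iterates are available, so Theorem 2 gives $|x_i'-x_i^*|\le Cj^{-2^{-cn}}$. Since $\mathbf p^j$ is a subgame equilibrium, $\Gamma(\mathbf x',\mathbf p^j)\le0$. Hence $\Gamma(\mathbf x^*,\mathbf p^j)\le Cj^{-2^{-cn}}$.

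By (1),
$$\Gamma(\mathbf x^*,\mathbf p^j)=\sum_i\int\big(u_i(\mathbf x^*)-u_i(x,\mathbf x^*_{-i})\big)\,dp_i^j(x).$$
Each integrand is a polynomial of degree at most four that is nonnegative on $X_i$ and vanishes there only at $x_i^*$. It is therefore at least $|x-x_i^*|^4/C$. Jensen's inequality completes the proof. ∎

## 6 Conclusions and Future Research

The convergence theorem of [14] cannot be equipped with a computable last-iterate rate. This remains so for a fixed quartic zero-sum network game with a unique equilibrium and a run without ties. With a positive tolerance $\epsilon$, on the other hand, the algorithm stops on any polynomial game on intervals after $O(1/\epsilon)$ iterations, by Lemma 6. In quartic games with a unique equilibrium, Lemmas 6 and 7 show that returning the iterate of least instability restores a polynomial Wasserstein rate. Theorem 2 shows that its exponent can be exponentially small in the number of players.

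We have not tried to minimize the number of players in Theorem 1. Its proof combines an old strategy of the follower with the newest strategies of the other players, and we do not know whether the theorem holds for two-player zero-sum polynomial games. We also leave open whether degree three suffices, and whether the lower bound of Theorem 2 holds in zero-sum network games.
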